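# When Minimum Information Terms Vanish: Limits of Recursive Entropic Inequalities with Shared Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic inequalities test causal structures with hidden variables. Chicharro (2026) tightened them with a recursion that adds one minimum information (minInf) term per step. Each term is a conditional mutual information, minimized over the distributions that share certain marginals with the data. We prove limits to this recursion. For arbitrary preserved marginals and any mixture of discrete and continuous variables, we give a necessary and sufficient graphical condition for a minInf term to be zero on all distributions with a density. It follows that, for continuous variables with a joint density, every term of the recursion after the first unique information is exactly zero. This includes the term that was reported to add causal inference power in Gaussian systems. When the relevant mutual information is finite, these terms also tend to zero under increasingly fine quantization. For finite alphabets, we locate the onset of vanishing in recursions that keep the target fixed and use no independence conditioned on an earlier outcome. With $q$-ary outcomes of conditional min-entropy at least $h$, the worst-case threshold for the $k$-th term is $(k-1)h=\log q$, up to a correction logarithmic in $k$ and doubly logarithmic in the alphabet sizes. With binary outcomes whose conditional probabilities are at least $\delta$, it is exactly $k\geq 1/\delta$.

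**Keywords:** causal discovery; hidden variables; entropic inequalities; minimum information; unique information; marginal problems; couplings

**MSC:** 62D20; 94A15; 94A17

## 1. Introduction

A causal structure with hidden variables restricts the distribution of the variables that are observed [1]. Some of these restrictions are inequalities, such as the instrumental inequality [2] and its entropic versions [3,4]. An entropic version is typically obtained by bounding an unobservable information term from above and from below with observable quantities. A larger lower bound gives a more powerful test.

Chicharro and Nguyen [5] introduced the unique information of Bertschinger et al. [6] into these lower bounds. Chicharro [7] then developed a recursion that adds arbitrarily many minimum information (minInf) terms. Its initial terms are conditional mutual informations and a unique information. The subsequent terms are new, and they are defined by non-convex minimizations. One of them is evaluated in [7] by a grid search in Gaussian systems. This leaves open what the true values of these terms are, and how much could be gained with a longer recursion or with other preserved marginals.

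In this work we show that the new terms are zero for large classes of distributions, and we identify where this begins. The reason is that two noisy conditioning variables that never appear in the same preserved marginal can be coupled freely. The minimization can encode the target in the relation between their noises, after which no conditional information remains.

Our main result (Theorem 1) classifies all minInf terms, including those with cyclic families of marginals. A term either vanishes on every distribution with a density or takes arbitrarily large values, and a connectivity condition decides which. For continuous variables with a joint density, a run of the recursion therefore yields at most one nonzero term other than ordinary conditional mutual informations. For finite alphabets, Theorem 2 gives an amount of noise that forces a term to be exactly zero, and this amount is optimal in its leading term.

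Our constructions have several precedents. Shah and Peters [8] encode a variable in the fine digits of a conditioning variable to prove that conditional independence is hard to test; see also [9]. Here a whole family of overlapping marginals must also be preserved exactly. For this we use modular sums of digits, as in additive secret sharing and in the measures with uniform pairwise marginals of Gladkov et al. [10]. Related results on densities with prescribed marginals appear in [11], and couplings are used to hide messages in [12]. The finite problem is a weighted version of finding fractional perfect matchings in random hypergraphs [13], and we treat it with the method that Talagrand [14] used for subspaces of $L_1$. Our conclusion differs from the nontestability of instruments with a continuous treatment [15]: it also applies to discrete treatments, where the causal structure remains testable.

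Section 2 reviews the recursion and the tools we need. Section 3.1 treats the Gaussian example of [7]. Section 3.2 gives the classification, and Section 3.3 applies it to the recursion. Section 3.4 covers finite alphabets, and Section 3.5 shows how much information can be lost. The longer proofs are in the Appendices.

## 2. Methods

### 2.1. Minimum Information Terms

Each variable in a finite set $\mathbf V$ is either *discrete*, with a finite alphabet, or *continuous*, with real values. A distribution *has a density* if it is absolutely continuous with respect to the product of counting and Lebesgue measures. We write $\log$ for the logarithm in base 2.

Let $\mathcal K$ be a collection of subsets of $\mathbf V$ whose union is $\mathbf V$. Given a distribution $P$, the family $\Delta P$ contains all distributions $Q$ with $Q(\mathbf K)=P(\mathbf K)$ for every $\mathbf K\in\mathcal K$. For disjoint sets $\mathbf V_1,\mathbf V_2,\mathbf V_3$, the first two nonempty, the minInf term is

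$$T(P)=\inf_{Q\in\Delta P} I_Q(\mathbf V_1;\mathbf V_2|\mathbf V_3). \tag{1}$$

This is Equation (4) of [7], written as an infimum to cover continuous variables. For finite alphabets the infimum is attained, by compactness. The *unique information* is the case in which the preserved marginals are those of $\{\mathbf V_1,\mathbf V_3\}$ and $\{\mathbf V_1,\mathbf V_2,\mathbf B\}$, with $\mathbf B\subset\mathbf V_3$.

### 2.2. The Recursion

Consider disjoint sets $\mathbf Z$ (the target), $\mathbf E$, $\mathbf U$ (hidden), and nonempty *outcomes* $\mathbf A_1,\dots,\mathbf A_n$. Start with $\mathbf Z_0=\mathbf Z$, $\mathbf U_0=\mathbf U$, $\mathbf B_0=\mathbf E$, and $\mathbf A_0=\varnothing$. Step $j$ selects $\check{\mathbf Z}_j\subset\mathbf Z_{j-1}$, a nonempty $\mathbf Z_j\subseteq\mathbf Z_{j-1}\setminus\check{\mathbf Z}_j$, a set $\mathbf U_j\subseteq\mathbf U_{j-1}$, and a set $\mathbf B_j$ with

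$$\check{\mathbf Z}_j\subseteq\mathbf B_j\subseteq\mathbf C_j\equiv\{\mathbf A_{j-1},\mathbf B_{j-1},\check{\mathbf Z}_j\}.$$

We say that step $j$ *drops* the variables $\mathbf C_j\setminus\mathbf B_j$. Write $\mathbf A^{[k]}=\{\mathbf A_1,\dots,\mathbf A_k\}$ and $\mathbf E_k=\{\mathbf E,\mathbf A^{[k-1]},\check{\mathbf Z}_1,\dots,\check{\mathbf Z}_k\}$. The $k$-th term is

$$T_k=\inf_{Q\in\Delta P_k}I_Q(\mathbf Z_k;\mathbf A_k|\mathbf E_k), \tag{2}$$

where $\Delta P_k$ preserves $P(\mathbf Z_k,\mathbf A_k,\mathbf B_k)$ and $P(\mathbf Z_j,\mathbf C_j)$ for $j\le k$.

If $\mathbf Z_j\perp\mathbf A_j|\mathbf U_j\mathbf B_j$ for all $j$, Theorem 1 of [7] gives $I(\mathbf Z;\mathbf U|\mathbf E)\ge\sum_kT_k$. If also $\mathbf E=\{X,\mathbf W\}$, with $X$ discrete and $\mathbf Z\perp\mathbf U|\mathbf W$, this yields the instrumental inequality

$$H(X|\mathbf Z,\mathbf W)\ \ge\ I(\mathbf Z;\mathbf U|\mathbf E)\ \ge\ \sum_{k=1}^nT_k. \tag{3}$$

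Proposition 6 of [7] also allows splitting an instrumental set into blocks, with one run of the recursion for each block. Our statements apply to each run.

We call a recursion *parallel* if $\mathbf Z_j=\mathbf Z$ and $\mathbf B_j\subseteq\mathbf E$ for all $j$.

### 2.3. Auxiliary Results

A *quantization sequence* assigns to each continuous variable a sequence of finite partitions, each refining the previous one, which together generate the Borel sets. We write $P^{(n)}$ for the distribution quantized with the $n$-th partitions. Unconditional mutual information under $P^{(n)}$ converges to its value under $P$ [16].

**Lemma 1** (Information of a dominated distribution). *Suppose that $I_P(A;B|C)<\infty$. Let $M=P(A|C)P(B|C)P(C)$ and $\iota=\log(dP/dM)$, which is $P$-integrable. If a distribution $\rho$ satisfies $\alpha\rho\le P$ with $\alpha>0$, then*

$$I_\rho(A;B|C)\le\int\iota\,d\rho+\log(1/\alpha).$$

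**Proof.** The conditional mutual information of $\rho$ is at most its divergence from any distribution with $A\perp B|C$. Hence it is at most $D(\rho\|M)=D(\rho\|P)+\int\iota\,d\rho$, and $D(\rho\|P)\le\log(1/\alpha)$. □

The next lemma combines the standard symmetrization and contraction inequalities ([17]; Lemma 26.9 in [18]).

**Lemma 2** (Symmetrization and contraction). *Consider finitely many independent random elements $x_c$ of a finite set, and independent uniform signs $\epsilon_c$ that are independent of them. For a bounded class $\mathcal F$ of real functions and a 1-Lipschitz function $\psi$,*

$$\mathbb E\sup_{u\in\mathcal F}\sum_c\big[\mathbb E\psi(u(x_c))-\psi(u(x_c))\big]\le2\,\mathbb E\sup_{u\in\mathcal F}\sum_c\epsilon_cu(x_c).$$

## 3. Results

We begin with a case in which the relevant couplings are simple, and then treat arbitrary families of marginals.

### 3.1. The Third Term in Gaussian Systems

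The main example of [7], its Equation (25), has $\mathbf E=\mathbf B_1=\{X,W_2,W_3\}$, $\mathbf B_2=\{X,W_3\}$, $\mathbf B_3=\{X,Y_2\}$, and $\mathbf A_j=Y_j$. Its third term is

$$T_3=\inf_{Q\in\Delta P_3}I_Q(Z;Y_3|W_2,W_3,X,Y_1,Y_2), \tag{4}$$

with preserved marginals $P(Z,W_2,W_3,X,Y_1)$, $P(Z,W_3,X,Y_2)$, and $P(Z,X,Y_2,Y_3)$.

**Proposition 1** (Vanishing within Gaussian distributions). *Consider a nonsingular Gaussian $P$ under which at least one of $W_2,Y_2$ depends on $Z$ given $\mathbf B_2$. The infimum in Equation (4) is zero, even if $Q$ is restricted to nonsingular Gaussian distributions.*

**Proof.** Regress $W_2$ and $Y_2$ on $\{Z,\mathbf B_2\}$. Subtracting affine functions of $\mathbf B_2$ and rescaling turns them into

$$\tilde W=\alpha Z+N_1,\qquad \tilde Y=\beta Z+N_2,$$

where each $N_i$ is standard normal and independent of $\{Z,\mathbf B_2\}$. Since $(\alpha,\beta)\ne(0,0)$, there is a sign $\sigma$ with $\alpha+\sigma\beta\neq0$.

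Define $Q_\rho$ by drawing $\{Z,\mathbf B_2\}$ from $P$ and, independently, a Gaussian pair $(N_1,N_2)$ with correlation $\rho\in(-1,1)$. Then draw $Y_1$ from $P(Y_1|Z,\mathbf B_2,W_2)$ and $Y_3$ from $P(Y_3|Z,X,Y_2)$, using fresh noises. This is a nonsingular Gaussian member of $\Delta P_3$.

The variable $(\tilde W+\sigma\tilde Y)/(\alpha+\sigma\beta)$ is a function of the conditioning set in Equation (4). It estimates $Z$ with error variance $2(1+\sigma\rho)/(\alpha+\sigma\beta)^2$. Let $\gamma$ be the coefficient of $Z$ in the regression of $Y_3$ on $\{Z,X,Y_2\}$, divided by the residual standard deviation. Then

$$I_{Q_\rho}(Z;Y_3|\mathbf E_3)=\tfrac12\log\big(1+\gamma^2\operatorname{Var}_{Q_\rho}(Z|\mathbf E_3)\big)\le\tfrac12\log\Big(1+\frac{2\gamma^2(1+\sigma\rho)}{(\alpha+\sigma\beta)^2}\Big),$$

which tends to zero as $\rho\to-\sigma$. □

### 3.2. A Classification of minInf Terms

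Consider a term of the form of Equation (1), and let $\mathbf R$ be the set of continuous variables in $\mathbf V_3$. Form a graph on $\mathbf V\setminus\mathbf V_3$ by joining two variables whenever they belong to a common member of $\mathcal K$.

**Definition 1** (Anchored terms). *A variable $V\notin\mathbf V_3$ is an* anchor *if $\{V\}\cup\mathbf R$ is contained in a member of $\mathcal K$. The term is* anchored *if some connected component of the graph contains a variable of $\mathbf V_1$, a variable of $\mathbf V_2$, and an anchor, which may be one of these two.*

**Theorem 1** (Classification of minInf terms). *Fix $\mathcal K$, the sets $\mathbf V_1,\mathbf V_2,\mathbf V_3$, and which variables are continuous.*

*(i) If the term is not anchored, then for every $P$ with a density there is $Q\in\Delta P$ with $\mathbf V_1\perp_Q\mathbf V_2|\mathbf V_3$. In particular, $T(P)=0$.*

*(ii) If, in addition to the hypotheses of (i), $I_P(\mathbf V_1;\mathbf V_2,\mathbf V_3)<\infty$, then the infimum is also zero over the members of $\Delta P$ that have a density. Moreover, $T(P^{(n)})\to0$ along every quantization sequence.*

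*(iii) If the term is anchored, then for every $m\ge2$ there is a $P$ with a density, whose discrete variables take at most $m$ values, such that $T(P)\ge\log m$.*

**Proof.** Parts (i) and (ii) are proved in Appendix A. For (iii), let $\mathbf G$ be the component in Definition 1 and let $J$ be uniform on $\{1,\dots,m\}$. Set each discrete variable of $\mathbf G$ equal to $J$. Set each continuous variable of $\mathbf G$ equal to $J$ plus an independent uniform noise on $[0,1)$. Outside $\mathbf G$, make the discrete variables constant and the continuous variables independent and uniform.

Under any $Q\in\Delta P$, adjacent variables of $\mathbf G$ have the same integer part, and hence all variables of $\mathbf G$ do. This common integer is a function of $\mathbf V_1$ and also of $\mathbf V_2$. It is uniform and independent of $\mathbf V_3$, because the joint distribution of the anchor and $\mathbf R$ is preserved. Therefore $I_Q(\mathbf V_1;\mathbf V_2|\mathbf V_3)\ge\log m$. □

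Theorem 1 restricts every choice of preserved marginals. For example, suppose that each preserved marginal has at most $w$ variables. Then every term that conditions on $w$ or more continuous variables is zero on all distributions with a density.

Preserving the distribution of the conditioning set is not enough to avoid this. For continuous $W_1,W_2$, the minimum of $I_Q(Z;Y|W_1,W_2)$ is zero even when $P(Z,Y,W_1)$, $P(Z,Y,W_2)$, and $P(W_1,W_2)$ are all preserved. The unique information escapes because its target variables are anchors.

### 3.3. The Recursion Stops at the First Unique Information

**Corollary 1** (Collapse of the recursion). *Suppose that the observable variables have a density, that step $j$ drops a continuous variable, and that $\mathbf A_j$ contains a continuous variable. Then $T_k=0$ for all $k>j$. If $j$ is the first step that drops any variable, then $T_1,\dots,T_{j-1}$ are ordinary conditional mutual informations and $T_j$ is a unique information.*

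**Proof.** Take continuous variables $D\in\mathbf C_j\setminus\mathbf B_j$ and $A\in\mathbf A_j$. For $k>j$, both belong to $\mathbf E_k$. The sets $\{\mathbf Z_l,\mathbf C_l\}$ with $l\le j$ do not contain $A$. Every other set preserved in $\Delta P_k$ lies within $\{\mathbf Z_j,\mathbf B_j,\mathbf A_j,\dots,\mathbf A_k\}$, and so does not contain $D$. There is thus no anchor, and Theorem 1(i) applies.

If nothing is dropped before step $j$, then $\mathbf B_l=\mathbf E_l$ for $l<j$, which gives $T_l=I_P(\mathbf Z_l;\mathbf A_l|\mathbf E_l)$. Also $\mathbf C_j=\mathbf E_j$, so $\Delta P_j$ preserves the two marginals that define a unique information. Its other constraints can always be met by drawing the remaining target variables from their conditional distribution under $P$ given $\{\mathbf Z_j,\mathbf E_j\}$. □

Thus, for continuous variables with a density and a fixed target, a run of any length reduces to one conditional mutual information plus at most one unique information. This is the form already obtained in Proposition 4 of [7].

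In particular, the term in Equation (4) is zero whenever the variables have a density and $Y_1,Y_2$ are continuous. The treatment $X$ may be discrete. Appendix H and Figure A3 of [7] report violations in Gaussian systems for which the first two terms alone give no violation. With the third term at its true value, these violations disappear. A grid search bounds a minimum from above, whereas a rejection requires a bound from below.

### 3.4. Thresholds for Finite Alphabets

With finite alphabets, the noise can encode only a limited amount of information. The next theorem gives an amount of noise that suffices for exact vanishing.

**Theorem 2** (Vanishing for noisy discrete variables). *Consider a term of the form of Equation (1) with all variables discrete. Let $\mathbf D_1,\dots,\mathbf D_{r-1}$ be disjoint subsets of $\mathbf V_3$, and let $\mathbf D_r=\mathbf V_2$. Let $\mathbf S$ be a set of variables such that every member of $\mathcal K$ is contained in some $\mathbf S\cup\mathbf D_i$. Denote the alphabets of these sets by $\mathcal S$ and $\mathcal D_i$, and put*

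$$h_i=-\log\max_{s,a}P(\mathbf D_i=a|\mathbf S=s),\qquad q=|\mathcal D_r|,\qquad N=|\mathcal S|\sum_{i=1}^r|\mathcal D_i|,$$

*where $s$ ranges over values of positive probability. Then $T(P)=0$ whenever*

$$\sum_{i=1}^rh_i-\max_ih_i>\log q+\log\big(64r^2\ln(2N)\big). \tag{5}$$

**Proof.** See Appendix B. □

The set $\mathbf S$ may overlap the sets $\mathbf D_i$. For instance, the theorem applies to Equation (4) with $\mathbf S=\{Z,X,W_3,Y_3\}$, $\mathbf D_1=\{W_2,Y_1\}$, and $\mathbf D_2=Y_2$. For parallel recursions there is a matching lower bound.

**Corollary 2** (Threshold for parallel recursions). *Consider a parallel recursion with discrete variables, and let $\mathcal S$ be the alphabet of $\{\mathbf Z,\mathbf E\}$. Suppose that each outcome has $q$ values, each with probability at most $2^{-h}$ given $\{\mathbf Z,\mathbf E\}$. For $k\ge2$,*

$$(k-1)h>\log q+\log\big(64k^2\ln(2kq|\mathcal S|)\big)\quad\Longrightarrow\quad T_k=0.$$

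*Conversely, whenever $2^h$ is an integer dividing $q$, there is such a distribution with $|\mathcal S|\le q^k$ and $T_k\ge\log q-(k-1)h$.*

**Proof.** For the first claim, apply Theorem 2 with $\mathbf S=\{\mathbf Z,\mathbf E\}$ and $\mathbf D_j=\mathbf A_j$.

For the second, let $\mathbf E$ be constant and let $\mathbf Z=(\Theta_1,\dots,\Theta_k)$ have independent coordinates, each uniform on $q2^{-h}$ values. Set $\mathbf A_j=(\Theta_j,N_j)$, with $N_j$ an independent uniform noise on $2^h$ values. For $Q\in\Delta P_k$,

$$\begin{aligned}I_Q(\mathbf Z;\mathbf A_k|\mathbf A^{[k-1]})&\overset{(a)}{\ge}H_Q(\Theta_k|\mathbf A^{[k-1]})\\&\overset{(b)}{\ge}H_Q(\Theta_k|\Theta_1,\dots,\Theta_{k-1},N_1)-(k-2)h\overset{(c)}{=}\log q-(k-1)h.\end{aligned}$$

Step (a) holds because $\Theta_k$ is a function of both $\mathbf Z$ and $\mathbf A_k$. Step (b) removes $N_2,\dots,N_{k-1}$, whose joint entropy is at most $(k-2)h$. Step (c) uses the preserved independence of $N_1$ and $\mathbf Z$. □

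For small alphabets, a lower bound on the probabilities gives a simpler criterion, which is exact for binary outcomes.

**Proposition 2** (Exact threshold for binary outcomes). *Consider a parallel recursion with discrete variables. Suppose that each outcome has $q$ values, each with probability at least $\delta>0$ given $\{\mathbf Z,\mathbf E\}$. Then $T_k=0$ for all $k\ge2/(q\delta)$. For $q=2$ and every $\delta\in(0,1/2)$, there is such a distribution with $T_k>0$ for all steps $k<1/\delta$.*

**Proof.** Identify the alphabets with $\mathbb Z_q$ and fix a value of $\{\mathbf Z,\mathbf E\}$. Since $2/k\le q\delta\le1$, the conditional distribution of $\mathbf A_j$ is a mixture of the uniform distribution, with weight $2/k$, and some distribution $\nu_j$.

Select a uniformly random pair of distinct indices in $\{1,\dots,k\}$. Draw each outcome outside the pair from its $\nu_j$. Draw one member of the pair uniformly, and choose the other so that $\sum_{j\le k}\mathbf A_j=0$ modulo $q$. Both members of the pair are then uniform, so every outcome has the required conditional distribution. Since $\mathbf A_k$ is a function of $\mathbf A^{[k-1]}$, we get $T_k=0$.

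For the converse, let $\mathbf E$ be constant, let $\mathbf Z$ consist of independent fair bits $\Theta_j$, and obtain $\mathbf A_j$ by flipping $\Theta_j$ with probability $\delta$. Then $T_1>0$. Suppose that $Q\in\Delta P_k$ attains $T_k=0$ for some $k\ge2$. There is then a function $g:\{0,1\}^{k-1}\to[0,1]$ with

$$P(\mathbf A_k=1|\mathbf Z)=\mathbb E_Q\big[g(\mathbf A^{[k-1]})\,\big|\,\mathbf Z\big].$$

Let $g_0$ and $g_1$ be its minimum and maximum. Given any value of $\mathbf Z$, the vector $\mathbf A^{[k-1]}$ differs from $(\Theta_1,\dots,\Theta_{k-1})$ with probability at most $(k-1)\delta$. Take the latter vector to be a minimizer of $g$ with $\Theta_k=1$, and then a maximizer with $\Theta_k=0$. This gives

$$1-\delta\le g_0+(k-1)\delta(g_1-g_0),\qquad \delta\ge g_1-(k-1)\delta(g_1-g_0).$$

Subtracting, $0<1-2\delta\le(g_1-g_0)[2(k-1)\delta-1]$. Since $0\le g_1-g_0\le1$, it follows that $k\delta\ge1$. □

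For example, a parallel recursion with binary outcomes and a 10% noise floor has at most nine nonzero terms, however many outcomes are measured.

### 3.5. The Information Lost by the Recursion

A vanishing term does not mean that the preserved marginals are uninformative. To see this, keep the target fixed and minimize only once:

$$J_n=\inf_{Q\in\Delta P_n}I_Q(\mathbf Z;\mathbf A^{[n]}|\mathbf E).$$

This is a conditional form of the union information [19,20]. The construction in Proposition 5 of [7] shows that it also bounds the hidden information. Indeed, let $Q=P(\mathbf Z,\mathbf U,\mathbf E)\prod_jP(\mathbf A_j|\mathbf U_j,\mathbf B_j)$. By induction, the independencies of Section 2.2 imply that $Q$ preserves each $P(\mathbf Z,\mathbf U_j,\mathbf A_j,\mathbf B_j)$. Since $\mathbf Z\perp_Q\mathbf A^{[n]}|\mathbf U\mathbf E$, we obtain $J_n\le I(\mathbf Z;\mathbf U|\mathbf E)$.

**Proposition 3** (Unbounded loss in one run). *Consider a parallel recursion whose target $Z$ is uniform on $2^n$ values, with binary digits $\Theta_j$. Let $A_j$ be obtained from $\Theta_j$ with independent noise, and let $\mathbf E$ be discrete and independent of the target and the outcomes jointly.*

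*(i) If $A_j$ is $\Theta_j$ plus uniform noise on $[0,1)$, then $\sum_kT_k\le2$ and $J_n=n$.*

*(ii) If $A_j$ is $\Theta_j$ flipped with probability $\delta\in(0,1/2)$, then $\sum_kT_k\le c/\delta$ and $J_n=nc$, where $c=I(\Theta_1;A_1)>0$.*

**Proof.** Put $c=I(\Theta_1;A_1)$ in both cases, so that $c=1$ in (i). Taking $Q=P$ gives $T_k\le c$ and $J_n\le nc$. For every $Q\in\Delta P_n$,

$$I_Q(Z;\mathbf A^{[n]}|\mathbf E)\overset{(a)}{\ge}I_Q(Z;\mathbf A^{[n]})\overset{(b)}{\ge}\sum_jI(\Theta_j;A_j)=nc.$$

Step (a) uses $Z\perp_Q\mathbf E$, and step (b) uses the independence of the digits. In case (i), step 2 drops $A_1$, so Corollary 1 gives $T_k=0$ for $k\ge3$. In case (ii), Proposition 2 gives $T_k=0$ for $k\ge1/\delta$. □

Such a recursion arises in the graph with edges $Z\to X\leftarrow U$ and $X\to A_j\leftarrow U$, together with $Z\to W_j\leftrightarrow A_j$ and $W_j\to A_i$ for $1\le i<j\le n$. In this graph, d-separation gives $Z\perp U|\mathbf W$ and $Z\perp A_j|U\mathbf B_j$, with $\mathbf B_j=\{X,W_{j+1},\dots,W_n\}$. Take the distribution of case (i), with $X$ uniform on four values. It passes the test of Equation (3), although it violates the valid inequality $H(X|Z,\mathbf W)\ge J_n$ by $n-2$ bits.

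## 4. Discussion

We have characterized the minInf terms that vanish on all distributions with a density, and we have located the onset of vanishing for parallel recursions on finite alphabets. The validity of Equation (3) is unaffected. Our results limit its strength: for continuous variables with a density, neither more steps nor a better optimization method can add anything after the first unique information.

The later terms can be positive for discrete variables with little noise, as the examples of Section 3.4 show. They can also become positive after a coarse quantization, provided that it retains the required independencies. Rounding down the outcomes in Proposition 3(i), for instance, restores all $n$ terms. Refining the quantization indefinitely has the opposite effect, by Theorem 1(ii).

Two questions remain open. We have not determined the optimal size of the correction in Equation (5). Also, Proposition 3 concerns a single run of the recursion. Splitting a multivariate instrument into blocks can recover information that one run loses, and we have not determined how much it recovers in the worst case.

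## Appendix A. Proof of Theorem 1(i) and (ii)

### A.1. Reduction to One Component

Let $\mathbf G_1,\dots,\mathbf G_s$ be the components of the graph. A member of $\mathcal K$ that meets $\mathbf G_l$ is contained in $\mathbf G_l\cup\mathbf V_3$. Suppose that $Q_l(\mathbf G_l,\mathbf V_3)$ preserves $P(\mathbf V_3)$ and all these members. Then $Q=P(\mathbf V_3)\prod_lQ_l(\mathbf G_l|\mathbf V_3)$ belongs to $\Delta P$. The components are conditionally independent under $Q$, so

$$\begin{aligned}I_Q(\mathbf V_1;\mathbf V_2|\mathbf V_3)&=\sum_lI_{Q_l}(\mathbf V_1\cap\mathbf G_l;\mathbf V_2\cap\mathbf G_l|\mathbf V_3),\\ I_Q(\mathbf V_1;\mathbf V_3)&\le\sum_lI_{Q_l}(\mathbf V_1\cap\mathbf G_l;\mathbf V_3).\end{aligned}\tag{A1}$$

For a component that misses $\mathbf V_1$ or $\mathbf V_2$, we use the marginal of $P$, which contributes zero to the first sum.

Every other component $\mathbf G$ has no anchor. Thus $\mathbf R=\{R_1,\dots,R_d\}$ is nonempty, and each member of $\mathcal K$ that meets $\mathbf G$ omits some $R_i$. It suffices to preserve

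$$P(\mathbf V_3)\quad\text{and}\quad P(\mathbf G,\mathbf V_3\setminus R_i),\quad i=1,\dots,d. \tag{A2}$$

After a smooth increasing change of each continuous variable, we may assume that it takes values in $(0,1)$. Write $\mathbf F=\mathbf V_3\setminus\mathbf R$. Let $[\mathbf R]_\ell$ denote the first $\ell$ binary digits of each $R_i$. Integrals include sums over discrete variables.

### A.2. Encoding a Finite Message

**Lemma A1** (Encoding with exact marginals). *Consider a density $p$ of $\{\mathbf G,\mathbf V_3\}$, a measurable function $\kappa(\mathbf G)$ with $L$ values, $\varepsilon\in(0,1)$, and an integer $\ell\ge0$. There are nonnegative functions $p',q'$ of equal mass $\alpha\in[1-\varepsilon,1)$ and a constant $m\ge1$ such that:*

*(a) $p'\le p$ and $q'\le mp'$.*

*(b) $p'$ and $q'$ have the same marginals on $\mathbf V_3$, on each $\{\mathbf G,\mathbf V_3\setminus R_i\}$, and on $\{\mathbf G,\mathbf F,[\mathbf R]_\ell\}$.*

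*(c) Under $q'/\alpha$, the value of $\kappa$ is a function of $\mathbf V_3$.*

*(d) For disjoint $\mathbf G',\mathbf G''\subseteq\mathbf G$, we have $I_{q'/\alpha}(\mathbf G';\mathbf G''|\mathbf V_3)=I_{p'/\alpha}(\mathbf G';\mathbf G''|\mathbf V_3,\kappa)$.*

**Proof.** Choose $m=2^b\ge2L/\varepsilon$. For $n\ge\ell$, let $t_i\in\mathbb Z_m$ be the integer formed by digits $n+1,\dots,n+b$ of $R_i$. Let $o$ consist of $\mathbf F$ and all the other digits of $\mathbf R$. This identifies $\mathbf V_3$ with $(o,t)$. The reference measure factors into a measure on $o$ and the uniform probability measure on $t\in\mathbb Z_m^d$.

Define $p_*(g,o)=\min_tp(g,o,t)$. Extending $p$ by zero outside the unit cube,

$$0\le p-p_*\le\sum_{u\in\mathbb Z^d,\ |u_i|<m}\big|p(g,f,r)-p(g,f,r+2^{-n-b}u)\big|.$$

Translations are continuous in $L^1$, so we can fix $n$ with $\int p_*\ge1-\varepsilon/2$.

Let $\pi_j(o)$ be the conditional probability of $\kappa=j$ given $o$ under the normalized $p_*$. The $L$ integers $\lfloor(m+L)\pi_j(o)\rfloor$ sum to at least $m$. Decrease them in a fixed order to obtain nonnegative integers $m_j(o)$ that sum to $m$. Partition $\mathbb Z_m$ into consecutive blocks $S_j(o)$ of these sizes. With $j=\kappa(g)$, set

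$$p'(g,o,t)=p_*(g,o)\,\frac{m_j(o)}{(m+L)\pi_j(o)},\qquad q'(g,o,t)=p'(g,o,t)\,\frac{m}{m_j(o)}\,\mathbf 1\Big[\sum_it_i\in S_j(o)\Big].$$

Both are defined as zero where $m_j(o)=0$ or the marginal of $p_*$ at $o$ is zero.

The mass of $p'$ is $\alpha=\frac{m}{m+L}\int p_*\in[1-\varepsilon,1)$, and (a) follows from the definitions.

The function $p'$ does not depend on $t$, and averaging $q'$ over any single $t_i$ gives $p'$. Hence $p'$ and $q'$ have the same marginal on $\mathbf G$, $o$, and the other coordinates of $t$. This proves the last two claims of (b).

Under $p'/\alpha$, the event $\kappa=j$ has conditional probability $m_j(o)/m$ given $o$. For fixed $(o,t)$, exactly one block contains $\sum_it_i$. Therefore $\int q'\,dg=\int p'\,dg$, which completes (b). The index of that block equals $\kappa$ under $q'$, which proves (c).

Under both normalized densities, $\mathbf G$ is independent of $t$ given $(o,\kappa)$, and $(\mathbf G,o)$ has the same distribution. Together with (c), this shows that both sides of (d) equal $I_{p'/\alpha}(\mathbf G';\mathbf G''|o,\kappa)$. □

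We will use the probability density

$$\hat p=q'+(p-p'). \tag{A3}$$

It shares with $p$ all the marginals listed in (b), and it satisfies $\hat p\le mp$. Under $\hat p$, a function of $\mathbf V_3$ equals $\kappa$ with probability at least $1-\varepsilon$.

### A.3. Proof of Part (i)

Let $\kappa_n(\mathbf G)$ retain the discrete variables of $\mathbf G$ and truncate the continuous ones to $n$ binary digits. Start with $\ell_0=0$ and with the density $p_0$ of $P(\mathbf G,\mathbf V_3)$.

Given $p_{n-1}$, apply Lemma A1 with $\kappa_n$, $\varepsilon=2^{-n}$, and $\ell=\ell_{n-1}$. Let $p_n$ be the resulting density in Equation (A3). Under $p_n$, some function of $\mathbf V_3$ equals $\kappa_n$ except with probability $2^{-n}$. Any measurable function with finitely many values can be approximated in probability by functions of finitely many digits. We can therefore choose $\ell_n>\ell_{n-1}$ and a function $\psi_n$ such that, under $p_n$,

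$$\Pr\big[\kappa_n(\mathbf G)\ne\psi_n(\mathbf F,[\mathbf R]_{\ell_n})\big]\le2^{1-n}. \tag{A4}$$

By (b), the marginal of $p_k$ on $\{\mathbf G,\mathbf F,[\mathbf R]_{\ell_n}\}$ is the same for all $k\ge n$. The Kolmogorov extension theorem gives a distribution $Q$ of $\mathbf G$, $\mathbf F$, and all the digits of $\mathbf R$ that has these marginals.

Every $p_n$ preserves the marginals in Equation (A2). Hence $Q$ preserves them for every finite number of digits, and so it preserves them exactly. Equation (A4) also holds under $Q$ for every $n$. By the Borel–Cantelli lemma, $\mathbf G=\lim_n\psi_n(\mathbf F,[\mathbf R]_{\ell_n})$ almost surely.

Thus $\mathbf G$ is a function of $\mathbf V_3$, and it contributes zero to the first sum in Equation (A1). Doing this for each remaining component proves (i). □

### A.4. Proof of Part (ii)

Let $\mathbf G'=\mathbf V_1\cap\mathbf G$ and $\mathbf G''=\mathbf V_2\cap\mathbf G$, and fix $\eta>0$. By hypothesis, $I_P(\mathbf G';\mathbf G''|\mathbf V_3)$ and $I_P(\mathbf G';\mathbf V_3)$ are finite. For a finite quantization $\kappa$ of $\mathbf G'$, the chain rule gives

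$$I_P(\mathbf G';\mathbf G''|\mathbf V_3,\kappa)=I_P(\mathbf G';\mathbf G''|\mathbf V_3)-I_P(\kappa;\mathbf G'',\mathbf V_3)+I_P(\kappa;\mathbf V_3).$$

This tends to zero as $\kappa$ is refined. Fix $\kappa$ for which it is less than $\eta$.

Apply Lemma A1 to the density $p$ of $P(\mathbf G,\mathbf V_3)$. Let $\iota_\kappa$ and $\iota$ be the functions of Lemma 1 for $I_P(\mathbf G';\mathbf G''|\mathbf V_3,\kappa)$ and $I_P(\mathbf G';\mathbf G''|\mathbf V_3)$, respectively. Write $H_2$ for the binary entropy and $\rho=(p-p')/(1-\alpha)$. Then

$$\begin{aligned}I_{\hat p}(\mathbf G';\mathbf G''|\mathbf V_3)&\overset{(a)}{\le}H_2(\alpha)+\alpha I_{q'/\alpha}(\mathbf G';\mathbf G''|\mathbf V_3)+(1-\alpha)I_\rho(\mathbf G';\mathbf G''|\mathbf V_3)\\&\overset{(b)}{\le}2H_2(\alpha)+\int\iota_\kappa\,p'+\int\iota\,(p-p').\end{aligned}$$

Step (a) conditions on which part of the mixture in Equation (A3) was drawn, at a cost of at most $H_2(\alpha)$. Step (b) uses Lemma A1(d) and then applies Lemma 1 to $p'/\alpha$ and to $\rho$.

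The functions $\iota_\kappa$ and $\iota$ are $P$-integrable and do not depend on $\varepsilon$, while $0\le p-p'\le p$ has mass at most $\varepsilon$. As $\varepsilon\to0$, the bound therefore tends to $\int\iota_\kappa\,p<\eta$. Fix $\varepsilon$ for which the bound is less than $\eta$. Since $\hat p\le mp$, Lemma 1 also gives $I_{\hat p}(\mathbf G';\mathbf V_3)<\infty$.

By Equation (A1), we obtain $Q\in\Delta P$ with a density, with $I_Q(\mathbf V_1;\mathbf V_2|\mathbf V_3)\le s\eta$, and with $I_Q(\mathbf V_1;\mathbf V_3)<\infty$. This proves the first claim of (ii).

For the second claim, $Q^{(n)}$ belongs to $\Delta P^{(n)}$, so

$$T(P^{(n)})\le I_{Q^{(n)}}(\mathbf V_1;\mathbf V_2,\mathbf V_3)-I_{Q^{(n)}}(\mathbf V_1;\mathbf V_3).$$

Both terms on the right converge to finite limits, whose difference is at most $s\eta$. Since $\eta$ is arbitrary, $T(P^{(n)})\to0$. □

## Appendix B. Proof of Theorem 2

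For each $s$ of positive probability, let $\mu_{s,i}=P(\mathbf D_i|\mathbf S=s)$ and $\mu_s=\prod_i\mu_{s,i}$. Put $\mathcal C=\mathcal D_1\times\dots\times\mathcal D_{r-1}$. Call a function $\varphi:\mathcal C\to\mathcal D_r$ *good* if, for every $s$, some coupling $\pi_s$ of $\mu_{s,1},\dots,\mu_{s,r}$ is supported on the graph of $\varphi$.

If $\varphi$ is good, then $Q=P(s)\pi_s$ preserves every $P(\mathbf S,\mathbf D_i)$. This is well defined when $\mathbf D_i$ overlaps $\mathbf S$, because $\mu_{s,i}$ fixes the shared variables at their values in $s$. Hence $Q\in\Delta P$. Under $Q$, the set $\mathbf V_2$ is a function of $\mathbf V_3$, so $T(P)=0$. It remains to show that a uniformly random $\varphi$ is good with positive probability.

We first describe failure. Let $\mathcal F$ be the class of functions

$$u(x)=q\,\mu_s(x)F(x),\qquad F(x)=\sum_{i=1}^rf_i(x_i),$$

where $s$ is arbitrary, $\mathbb E_{\mu_{s,i}}f_i=0$ for each $i$, and $\sum_i\mathbb E_{\mu_{s,i}}|f_i|=1$. These functions are bounded by $q$. Equation (5) forces some $h_i$ to be positive, so such $f_i$ exist for every $s$. Write $u^-=\max(-u,0)$ and $x_c=(c,\varphi(c))$ for $c\in\mathcal C$.

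Suppose that the required coupling does not exist for some $s$. We claim that some $u\in\mathcal F$ has $u^-(x_c)=0$ for all $c$. If the graph of $\varphi$ misses the support of $\mu_s$, any $u$ associated with $s$ has this property. Otherwise, separate $(\mu_{s,1},\dots,\mu_{s,r})$ by a hyperplane from the convex hull of the tuples of point masses given by the graph. After centering, this gives mean-zero functions $f_i$ with $F>0$ on the graph. Since the graph meets the support of $\mu_s$, we have $\sum_i\mathbb E|f_i|>0$, and normalizing proves the claim.

On the other hand, every $u\in\mathcal F$ satisfies

$$\mathbb E_\varphi\sum_cu^-(x_c)=\mathbb E_{\mu_s}F^-\overset{(a)}{=}\tfrac12\mathbb E_{\mu_s}|F|\overset{(b)}{\ge}\tfrac12\max_i\mathbb E_{\mu_{s,i}}|f_i|\ge\frac1{2r}.$$

Step (a) holds because $F$ has mean zero. Step (b) is Jensen's inequality, since $f_i$ is the conditional expectation of $F$ given coordinate $i$. Consequently, the quantity

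$$\Phi(\varphi)=\sup_{u\in\mathcal F\cup\{0\}}\sum_c\big[\mathbb Eu^-(x_c)-u^-(x_c)\big]\ge0$$

is at least $1/(2r)$ whenever $\varphi$ is not good.

We now bound its expectation. For each triple $(s,i,a)$ with $a\in\mathcal D_i$, define

$$\xi_{s,i,a}=\sum_c\epsilon_cw_c,\qquad w_c=q\,\mathbf 1[(x_c)_i=a]\prod_{l\ne i}\mu_{s,l}\big((x_c)_l\big).$$

Then $\sum_c\epsilon_cu(x_c)=\sum_{i,a}\mu_{s,i}(a)f_i(a)\,\xi_{s,i,a}$. The normalization of the $f_i$ and Lemma 2 give

$$\mathbb E\Phi\le2\,\mathbb E\max_{s,i,a}|\xi_{s,i,a}|. \tag{A5}$$

For a fixed triple, the $w_c$ are independent, $\sum_c\mathbb Ew_c=1$, and

$$0\le w_c\le b\equiv q\,2^{-(\sum_lh_l-\max_lh_l)}.$$

Since $\cosh y\le1+y^2$ for $|y|\le1$, for $0<\lambda\le1/b$ we have

$$\mathbb Ee^{\pm\lambda\xi_{s,i,a}}=\prod_c\mathbb E\cosh(\lambda w_c)\le\prod_c\big(1+\lambda^2b\,\mathbb Ew_c\big)\le e^{\lambda^2b}.$$

There are at most $N$ triples, so Jensen's inequality gives $\mathbb E\max|\xi_{s,i,a}|\le\ln(2N)/\lambda+\lambda b$.

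Equation (5) states that $b\ln(2N)<1/(64r^2)$. We may therefore take $\lambda=\sqrt{\ln(2N)/b}\le1/b$, and Equation (A5) yields

$$\mathbb E\Phi\le4\sqrt{b\ln(2N)}<\frac1{2r}.$$

Some $\varphi$ thus has $\Phi(\varphi)<1/(2r)$, and this $\varphi$ is good. □

## References

1. Pearl, J. *Causality: Models, Reasoning, and Inference*, 2nd ed.; Cambridge University Press, 2009.
2. Pearl, J. On the testability of causal models with latent and instrumental variables. In Proceedings of UAI, 1995; pp. 435–443.
3. Chaves, R.; Luft, L.; Maciel, T.O.; Gross, D.; Janzing, D.; Schölkopf, B. Inferring latent structures via information inequalities. In Proceedings of UAI, 2014; pp. 112–121.
4. Finkelstein, N.; Zjawin, B.; Wolfe, E.; Shpitser, I.; Spekkens, R.W. Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. In Proceedings of UAI, 2021; arXiv:2107.07087.
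5. Chicharro, D.; Nguyen, J.K. Causal structure learning with conditional and unique information groups-decomposition inequalities. *Entropy* **2024**, *26*, 440.
6. Bertschinger, N.; Rauh, J.; Olbrich, E.; Jost, J.; Ay, N. Quantifying unique information. *Entropy* **2014**, *16*, 2161–2183.
7. Chicharro, D. Causally informative entropic inequalities within families of distributions with shared marginals. *Entropy* **2026**, *28*, 472.
8. Shah, R.D.; Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Stat.* **2020**, *48*, 1514–1538.
9. Sutherland, D.J. Conditional independence is not (quite) pointwise testable. *arXiv* **2026**, arXiv:2609.24221.
10. Gladkov, N.A.; Kolesnikov, A.V.; Zimin, A.P. On multistochastic Monge–Kantorovich problem, bitwise operations, and fractals. *arXiv* **2018**, arXiv:1803.10447.
11. Gutmann, S.; Kemperman, J.H.B.; Reeds, J.A.; Shepp, L.A. Existence of probability measures with given marginals. *Ann. Probab.* **1991**, *19*, 1781–1797.
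12. Schroeder de Witt, C.; Sokota, S.; Kolter, J.Z.; Foerster, J.; Strohmeier, M. Perfectly secure steganography using minimum entropy coupling. In Proceedings of ICLR, 2023.
13. Krivelevich, M. Perfect fractional matchings in random hypergraphs. *Random Struct. Algorithms* **1996**, *9*, 317–334.
14. Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Am. Math. Soc.* **1990**, *108*, 363–369.
15. Gunsilius, F.F. Nontestability of instrument validity under continuous treatments. *Biometrika* **2021**, *108*, 989–995.
16. Gray, R.M. *Entropy and Information Theory*, 2nd ed.; Springer, 2011.
17. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer, 1991.
18. Shalev-Shwartz, S.; Ben-David, S. *Understanding Machine Learning*; Cambridge University Press, 2014.
19. Griffith, V.; Koch, C. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*; Springer, 2014; pp. 159–190.
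20. Kolchinsky, A. A novel approach to the partial information decomposition. *Entropy* **2022**, *24*, 403.
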